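\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Agents}{\mathcal{A}}
\newcommand{\Pairs}{\mathcal{P}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\SND}{\mathrm{SND}}
\newcommand{\SNDG}{\mathrm{SND}_G}
\newcommand{\Est}{\widehat{\mathrm{SND}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\med}{\operatorname*{median}}

\title{Centered Graph-SND: Optimal Sparse Aggregation\\ of Pairwise Behavioral Distances}
\author{Claude}
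\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
System Neural Diversity (SND) is the mean of the $\binom n2$ behavioral distances in a team of $n$ agents. Ray (2026) showed that the mean over $m$ random pairs has error at most $D_{\max}\sqrt{\log(2/\delta)/(2m)}$ with probability $1-\delta$, where the largest distance $D_{\max}$ can be $n/2$ times SND. Using the triangle inequality, we give an estimator for which $D_{\max}$ is replaced by a constant multiple of SND, and we determine the optimal cost of the problem in all three parameters. With $L=\log(1/\delta)$, relative error $\eps$ takes
\[
\Theta\Bigl(\min\Bigl\{n^2,\ n+\frac{L}{\eps^2}+n\min\Bigl\{\frac1\eps,\frac{L}{\log n}\Bigr\}\Bigr\}\Bigr)
\]
distance evaluations if the graph of evaluated pairs is drawn in advance. With adaptivity it takes $\Theta(\min\{n^2,\,n+L/\eps^2\})$, and two rounds suffice. These results concern the average distance in an arbitrary metric, for which the best non-adaptive bound we know of was $O(nL/\eps^2)$. We also show that the plain edge average on any randomly relabeled regular graph with $m$ edges has variance at most $\SND^2/m$, and that the optimal worst-case distortion of a fixed graph with $\Theta(n\log n)$ edges is $(2+o(1))\log n/\log\log n$.
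\end{abstract}

% ============================================================
\section{Introduction}

Methods that measure or control behavioral diversity in multi-agent reinforcement learning evaluate SND throughout training \citep{bettini2025,bettini2024}, at the price of $\binom n2$ policy comparisons each time. \citet{ray2026} proposed Graph-SND, which compares only agents that are adjacent in a graph $G$, and proved two theorems about it. On a random graph with $m$ edges the error is $O(D_{\max}\sqrt{\log(2/\delta)/m})$. On a fixed graph the distortion is controlled by the forwarding index, which gives $O(\log n)$ for expanders with $\Theta(n\log n)$ edges. The first guarantee becomes vacuous at near-linear cost as soon as one agent is very different from all the others. The second deteriorates as the team grows.

We determine how many pairs are needed for a given relative error and confidence. The upper bounds come from Centered Graph-SND. It gives each agent an offset that estimates its distance from the center of the team, sums the offsets exactly, and uses random edges only for the part of each distance that the offsets do not explain. The main work is to find offsets that are accurate except with extremely small probability. A simple construction on the line shows that our non-adaptive ways of doing this cannot be improved.

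\paragraph{Contributions.}
(i) We prove a concentration theorem with the rate of \citet[Theorem 9]{ray2026} and with $O(\SND)$ in place of $D_{\max}$ (Theorem~\ref{thm:conc}). (ii) Our main result gives matching upper and lower bounds in $n$, $\eps$ and $\delta$, for both non-adaptive and adaptive estimators (Theorem~\ref{thm:main}). Adaptivity saves only a constant factor when $\delta$ is polynomially small, and up to a factor $\Theta((n/\log n)^{1/3})$ in general. (iii) For unmodified Graph-SND on randomly relabeled regular graphs we prove a sharp variance bound, which no other weighted graph improves by more than a factor $1+O(n^{-2})$ when $n$ is even (Theorem~\ref{thm:regular} and Proposition~\ref{prop:plain}). (iv) We find the optimal distortion of a fixed graph, with its leading constant, whenever the average degree is $n^{o(1)}$ and tends to infinity (Theorem~\ref{thm:fixed}).

% ============================================================
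\section{Related Work}

\paragraph{Sparse aggregation of diversity.}
SND is due to \citet{bettini2025} and Graph-SND to \citet{ray2026}. In addition to the two theorems above, Ray gives a bound $\widetilde O(D_{\max}/\sqrt n)$ for random regular graphs of logarithmic degree, and notes that the errors observed in experiments are much smaller. Theorem~\ref{thm:regular} computes the mean squared error of this estimator exactly.

\paragraph{Randomized estimation of the average distance.}
Estimating SND is an instance of the average distance problem of \citet{indyk1999}, who used $O(n/\eps^{7/2})$ uniform pairs. \citet{barhum2007} reduced this to $O(n/\eps^2)$, which is tight for uniform sampling. Repetition gives $O(nL/\eps^2)$ at confidence $1-\delta$, the best non-adaptive bound that we know of. \citet{chang2017} studied the average over a random matching, and obtained relative error $\eps$ for any $\eps=\omega(n^{-1/4})$ on metrics of unweighted graphs. Theorem~\ref{thm:regular} gives $O(n^{-1/2})$ for a random perfect matching on every metric.

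With adaptive importance sampling, \citet{chechik2015} need $O(n+\eps^{-2})$ evaluations at constant confidence and $O(n+\eps^{-2}\log n)$ for polynomially small $\delta$; see also \citet{esfandiari2018}. Repetition then gives $O(n+L/\eps^2+nL/\log n)$. We attain this bound without adaptivity, reduce its last term to the optimal non-adaptive one, and remove that term with a second round.

\paragraph{Deterministic estimation.}
\citet{barhum2007} construct graphs with $O(kn^{1+1/k})$ edges and distortion $2k$. At $\Theta(n\log n)$ edges this is still of order $\log n$. \citet{eskenazis2026} prove that, for each fixed $k$, deterministic algorithms making $o(n^{1+1/k})$ queries have distortion at least $2(k+1)$, even if they are adaptive. Theorem~\ref{thm:fixed} treats growing $k$ for fixed graphs. Its upper bound is a routing argument of the kind used by \citet{barhum2007} and \citet{ray2026}. Its lower bound borrows two ideas from \citet{eskenazis2026}: edge lengths that grow with the logarithm of the degree, and halved lengths on unqueried pairs.

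\paragraph{Centering, balanced designs, and expanders.}
\citet[Lemma 2.1 and Proposition 2.3]{lyons2013} showed that the $L^2$ norm of a doubly centered metric is at most its mean. Our inequalities \eqref{eq:residual} and \eqref{eq:lyons} are finite-population forms of his arguments. The variance reduction from balanced designs is classical for incomplete U-statistics \citep{blom1976}, as are the permutation moments we use \citep{mantel1967}. We also use the median of means \citep{jerrum1986}, expanders as samplers \citep{goldreich1997}, and a pruning argument from fault-tolerant networks \citep{upfal1994}. The $L/\eps^2$ term of our lower bound is the sampling bound of \citet{canetti1995}, which we reprove in the form needed here.

% ============================================================
\section{Background}

\subsection{SND and Graph-SND}

Let $\Agents=\{1,\dots,n\}$ with $n\ge4$, let $\Pairs$ be the set of unordered pairs, and let $N=\binom n2$. The behavioral distance $d(i,j)$ averages Wasserstein distances between the action distributions of $i$ and $j$ over a common set of observations. It is therefore a pseudometric: it is symmetric and non-negative, vanishes on the diagonal, and obeys the triangle inequality. We use nothing else, and call any pseudometric $\D=(d(i,j))$ on $\Agents$ a \emph{table}. For a graph $G=(\Agents,E,w)$ with non-negative weights, not all zero, put
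\[
\mu=\SND(\D)=\frac1N\sum_{\{i,j\}\in\Pairs}d(i,j),
\qquad
\SNDG(\D)=\frac{\sum_{\{i,j\}\in E}w_{ij}\,d(i,j)}{\sum_{\{i,j\}\in E}w_{ij}}.
\]
Two tables recur. In an \emph{outlier table}, one agent is at the point $1$ of the real line and the rest are at $0$, so that $D_{\max}=1$ and $\mu=2/n$. In a \emph{balanced table}, $n$ is even and half of the agents are at each of these points.

Logarithms are natural unless a base is shown. For $x\in\R^n$ we use the normalized norms $\|x\|_1=\frac1n\sum_i|x_i|$ and $\|x\|_2=(\frac1n\sum_ix_i^2)^{1/2}$. The median of $k$ numbers is the $\lceil k/2\rceil$-th smallest. If it lies outside an interval, then so do at least $k/2$ of the numbers.

\subsection{Estimators and their cost}

An estimator is a randomized algorithm that queries entries of $\D$ and outputs a number $\Est$. Its \emph{cost} is the largest number of queries it ever makes. It is \emph{$(\eps,\delta)$-accurate} if $\Prob(|\Est-\mu|\le\eps\mu)\ge1-\delta$ for every table. It uses \emph{$t$ rounds} if its queries come in $t$ batches, each determined by the random bits and the answers to earlier batches. A one-round (non-adaptive) estimator thus draws its graph without looking at the policies.

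Let $M_t(n,\eps,\delta)$ be the least cost of an $(\eps,\delta)$-accurate estimator with $t$ rounds. We write $M_\infty$ when the number of rounds is unrestricted.

% ============================================================
\section{Centered Graph-SND}

\subsection{Definition}

\begin{definition}[Centered Graph-SND]\label{def:centered}
Let $a\in\R^n$ be a vector of \emph{offsets} and let $g,b\ge1$ be integers. Independently of $a$, draw $gb$ independent uniform pairs and split them into blocks $E_1,\dots,E_g$ of size $b$. Set
\[
\hat\mu_\ell=\frac2n\sum_{i}a_i+\frac1b\sum_{\{i,j\}\in E_\ell}\bigl(d(i,j)-a_i-a_j\bigr),
\qquad
\Est=\med_{1\le\ell\le g}\hat\mu_\ell .
\]
\end{definition}

Each $\hat\mu_\ell$ has mean $\mu$ for every choice of offsets. The offsets affect only its fluctuations.

\subsection{Three offset rules}

Each rule gives agent $i$ a list $\Gamma(i)$ of $k$ agents and queries $d(i,j)$ for all entries $j$ of $\Gamma(i)$. Entries are counted with multiplicity and may equal $i$.

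We use the existence of bipartite Ramanujan multigraphs of every size and degree \citep{marcus2018}, in the following form. For all $n$ and $k\ge3$ there are permutations $\pi_1,\dots,\pi_k$ of $\Agents$ such that the operator $(Px)_i=\frac1k\sum_sx_{\pi_s(i)}$ satisfies
\begin{equation}\label{eq:ramanujan}
\|Px\|_2\le\frac{2}{\sqrt k}\,\|x\|_2\qquad\text{whenever }\textstyle\sum_ix_i=0.
\end{equation}
We call $\Gamma(i)=(\pi_1(i),\dots,\pi_k(i))$ the \emph{expander lists}.

\begin{itemize}
\item \textbf{Random medians} (one round, cost at most $kn$). All entries of all lists are independent and uniform in $\Agents$, and $a_i=\med_{j\in\Gamma(i)}d(i,j)$.
\item \textbf{Expander medians} (one round, cost at most $kn$). The same formula is applied to the expander lists.
\item \textbf{Core pivots} (two rounds, cost at most $257n$). Query the expander lists with $k=256$. Call $T\subseteq\Agents$ a \emph{$\tau$-core} if $|T|\ge n/2$ and, for each $i\in T$, at least $k/2$ entries $j$ of $\Gamma(i)$ satisfy $j\in T$ and $d(i,j)\le\tau$. Take a $\tau$-core $T$ with $\tau$ as small as possible, and any map $p:\Agents\to T$ that takes no value more than twice. In the second round query $a_i=d(i,p(i))$.
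\end{itemize}
The core is determined by the first-round answers. The smallest $\tau$ is one of those answers, and a given $\tau$ can be tested by repeatedly deleting agents that violate the condition.

% ============================================================
\section{Theoretical Analysis}

We first bound the error in terms of the quality of the offsets, and then derive the optimal cost. Plain averages and fixed graphs come last. All proofs appear in Appendix~\ref{app:proofs}.

\subsection{Core properties}

Fix an agent $o$ that minimizes $\sum_id(i,o)$, and put $r_i=d(i,o)$. Averaging over the possible centers shows that $\|r\|_1\le\mu$. The vector $r$ is used only in the analysis. We call $a$ \emph{$(A,B)$-good} if
\[
r-a=y+z\qquad\text{for some $y,z$ with }\|y\|_2\le A\mu\text{ and }\|z\|_1\le B\mu .
\]

\begin{proposition}[Error from good offsets]\label{prop:error}
If $a$ is $(A,B)$-good, then with probability at least $1-2^{-g/2}$,
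\[
|\Est-\mu|\le\Bigl(\frac{16(A+1)}{\sqrt b}+32B\Bigr)\mu .
\]
\end{proposition}

\begin{proposition}[Quality of the offsets]\label{prop:offsets}
For every table:
\begin{enumerate}
\item[(a)] random medians with $k\ge12$ are $(10,0)$-good with probability at least $1-n^{2-k/6}$;
\item[(b)] expander medians are always $(4,64/k)$-good;
\item[(c)] core pivots are always $(24,0)$-good.
\end{enumerate}
\end{proposition}

\begin{remark}[Deterministic offsets]
No deterministic algorithm approximates $\mu$ within a constant factor from $O(n)$ queries \citep{eskenazis2026}. Part (c) says that $O(n)$ deterministic queries nevertheless recover the whole vector $r$ up to root mean square error $O(\mu)$. This is why the term $n$ in the adaptive cost below has no dependence on $\delta$.
\end{remark}

\subsection{Sampling estimators of SND}

\begin{theorem}[Relative concentration]\label{thm:conc}
There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$ and $m\ge C(n+\log(2/\delta))$. With suitable parameters, Centered Graph-SND has cost at most $m$, uses two rounds, and for every table satisfies
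\[
|\Est-\SND(\D)|\le C\,\SND(\D)\sqrt{\frac{\log(2/\delta)}{m}}
\]
with probability at least $1-\delta$. One round suffices if also $m\ge Cn\log(2/\delta)/\log n$.
\end{theorem}

\begin{theorem}[Optimal cost]\label{thm:main}
Let $n\ge4$, $0<\eps\le1/100$, $0<\delta\le1/16$ and $L=\log(1/\delta)$. Up to absolute constant factors,
\begin{align}
M_1(n,\eps,\delta)&\asymp\min\Bigl\{n^2,\ n+\frac L{\eps^2}+n\min\Bigl\{\frac1\eps,\frac L{\log n}\Bigr\}\Bigr\},\label{eq:one}\\
M_2(n,\eps,\delta)\asymp M_\infty(n,\eps,\delta)&\asymp\min\Bigl\{n^2,\ n+\frac L{\eps^2}\Bigr\}.\label{eq:two}
\end{align}
Each upper bound is attained by Centered Graph-SND or by querying all pairs.
\end{theorem}

\begin{remark}[The value of adaptivity]
If $\delta\ge n^{-c}$ for a fixed $c$, the last term of \eqref{eq:one} is $O(n)$ and one round is optimal. In general put $x=\min\{1/\eps,L/\log n\}$. Then $L/\eps^2\ge x^3\log n$, so
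\[
\frac{M_1}{M_\infty}=O\Bigl(1+\frac{nx}{n+x^3\log n}\Bigr)=O\bigl((n/\log n)^{1/3}\bigr).
\]
This order is attained when $1/\eps=L/\log n=(n/\log n)^{1/3}$.
\end{remark}

\subsection{Plain averages}

On a regular graph, the offsets cancel from the centered edge average. Graph-SND on such a graph is therefore already centered, with the best possible offsets. To state what this gives, define
\begin{equation}\label{eq:R}
t_i=\sum_jd(i,j)-(n-1)\mu,\qquad
R_{ij}=d(i,j)-\mu-\frac{t_i+t_j}{n-2},\qquad
\sigma^2=\frac1N\sum_{e\in\Pairs}R_e^2,
\end{equation}
and let $\gamma_n=\frac{(n-1)(n-2)}{n(n-3)}=1+O(n^{-2})$.

\begin{theorem}[Regular graphs]\label{thm:regular}
Let $G$ be a random simple regular graph with $m\ge1$ edges and unit weights, whose law is invariant under relabeling the agents. For every table, $\E\,\SNDG(\D)=\mu$ and
\[
\Var\SNDG(\D)=\Bigl(\frac1m-\frac1N\Bigr)\frac{n-1}{n-3}\,\sigma^2
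\ \le\ \gamma_n\Bigl(\frac1m-\frac1N\Bigr)\mu^2\ \le\ \frac{\mu^2}{m}.
\]
The first inequality is an equality for balanced tables.
\end{theorem}

The theorem covers uniformly random regular graphs of every degree, and any fixed regular graph after a uniformly random relabeling. No expansion is needed. The next result shows that such graphs are essentially the best weighted averages in mean square, and that no weighted average can attain Theorem~\ref{thm:main} at high confidence.

\begin{proposition}[Limits of plain averages]\label{prop:plain}
Let $G$ be a random weighted graph with at most $m$ edges, whose law does not depend on the table.
\begin{enumerate}
\item[(a)] If $n$ is even, some table with $\mu>0$ has
\[
\E(\SNDG(\D)-\mu)^2\ge\Bigl(\frac1{\gamma_n}+\frac4{n(n-2)}\Bigr)^{-1}\Bigl(\frac1m-\frac1N\Bigr)\mu^2 .
\]
\item[(b)] If $\SNDG$ is $(\eps,n^{-2})$-accurate, then $m\ge\min\{N/2,\ n/(8\eps)\}$.
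\end{enumerate}
\end{proposition}

\subsection{Fixed graphs}

A fixed graph $G$, together with a function $F$ of the distances on its edges, has \emph{distortion} $\alpha$ if $\mu\le F\le\alpha\mu$ for every table. Let $\alpha^*(n,q)$ be the infimum of the distortion over all $F$ and all $G$ with at most $qn$ edges.

\begin{theorem}[Optimal fixed-$G$ distortion]\label{thm:fixed}
For every integer $q\ge2$,
\[
\frac{2\log(n-1)}{\bigl(1+\frac{2q}{n-1}\bigr)\log(2q)+4\log3}
\ \le\ \alpha^*(n,q)\ \le\ \frac{2q}{q-1}\bigl(\lceil\log_qn\rceil+1\bigr).
\]
The upper bound holds for a constant multiple of Graph-SND on an explicit graph. In particular, if $q\to\infty$ and $q=n^{o(1)}$, then $\alpha^*(n,q)=(2+o(1))\log n/\log q$.
\end{theorem}

At $\Theta(n\log n)$ edges, the $O(\log n)$ of \citet[Corollary 13]{ray2026} thus improves to $(2+o(1))\log n/\log\log n$. No other graph or aggregation rule does better.

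% ============================================================
\section{Worked Examples}

The following figures are computed from the formulas above. We ran no experiments.

\paragraph{A fixed budget.}
The largest expander instance of \citet{ray2026} has $n=500$, and at degree $9$ it has $m=2{,}250$ edges. For an outlier table, the mean over a uniform sample of this size has root mean square error about $33\%$ of SND. The Hoeffding radius at $\delta=0.1$ is about $6.5$ times SND. By Theorem~\ref{thm:regular}, the random $9$-regular graph has root mean square error below $2.2\%$ on every table.

Balanced tables give about $2.1\%$. The much smaller errors measured by Ray therefore cannot follow from the triangle inequality alone. The property of the table that determines the mean squared relative error is $\sigma/\mu$.

\paragraph{A fixed target.}
Take $\eps=n^{-1/2}$ and $\delta=n^{-2}$. The bound $O(nL/\eps^2)$ gives no saving over the complete graph. Every weighted average drawn in advance needs $\Omega(n^{3/2})$ edges, by Proposition~\ref{prop:plain}(b). Centered Graph-SND uses $O(n\log n)$ edges, also drawn in advance, and this is optimal even among adaptive estimators.

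% ============================================================
\section{Discussion}

The right estimator depends on the confidence required and on whether a second round is available. Table~\ref{tab:rule} lists the choices.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Estimator & Order of cost\\
\midrule
Constant $\delta$ & Graph-SND on a relabeled regular graph & $n+1/\eps^2$\\
One round, $L\le\eps^{-1}\log n$ & Centered, random medians & $n+L/\eps^2+nL/\log n$\\
One round, $L\ge\eps^{-1}\log n$ & Centered, expander medians & $L/\eps^2+n/\eps$\\
Two or more rounds & Centered, core pivots & $n+L/\eps^2$\\
\bottomrule
\end{tabular}
\caption{Choice of estimator. Each cost is optimal in its setting as long as it is below $n^2$.}
\label{tab:rule}
\end{table}

\paragraph{Why one round costs more.}
Suppose that all $k$ neighbors of some agent belong to a small cluster far from the rest of the team. The answers then do not reveal whether that agent is typical or lies beyond the cluster, and the two cases change SND by a relative amount of order $1/k$. Whatever the law of the graph, a randomly placed cluster causes this with probability at least about $n^{-k}$. A non-adaptive estimator must make either the effect or the probability negligible. These are the two entries of the inner minimum in \eqref{eq:one}.

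\paragraph{Limitations and future work.}
Our guarantees need the triangle inequality and $\Omega(n)$ queries. Ray's additive bound needs neither, and remains preferable when $D_{\max}$ is known to be comparable to SND. The constants for Centered Graph-SND are large and we have not optimized them.

The lower bounds are over all tables. Those for the terms $n$ and $n\min\{1/\eps,L/\log n\}$, and those in Proposition~\ref{prop:plain}, use points on a line. They therefore apply to Gaussian policies with constant means and a common variance. We do not claim this for the term $L/\eps^2$ or for Theorem~\ref{thm:fixed}, and the optimal cost for particular policy classes remains open.

% ============================================================
\section{Conclusion}

After one offset per agent is subtracted, a metric can be sampled as efficiently as a table whose entries are all comparable to their mean. Offsets of the required quality cost $O(n)$ queries in two rounds, and $O(n+n\min\{1/\eps,L/\log n\})$ in one. With the matching lower bounds, this determines the number of distance evaluations needed to estimate SND at every accuracy and confidence, up to constant factors.

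% ============================================================
\appendix
\section{Proofs}\label{app:proofs}

If $\mu=0$, all distances and offsets vanish and our estimators are exact. In the upper bounds we may therefore assume $\mu>0$. The triangle inequality gives
\begin{equation}\label{eq:triangle}
|d(i,j)-r_i|\le r_j,\qquad 0\le r_i+r_j-d(i,j)\le2\min\{r_i,r_j\}.
\end{equation}
For $t>0$ let $S_t=\{j:r_j>t\}$. Markov's inequality gives $|S_t|\le n\mu/t$.

\subsection*{Proof of Proposition~\ref{prop:error} (Error from good offsets)}

Let $(I,J)$ be a uniform ordered pair of distinct agents. By \eqref{eq:triangle} and $\sum_ir_i^2\ge\frac1n(\sum_ir_i)^2$,
\begin{equation}\label{eq:residual}
\E\bigl(d(I,J)-r_I-r_J\bigr)^2\le4\,\E\,r_Ir_J
=4\,\frac{(\sum_ir_i)^2-\sum_ir_i^2}{n(n-1)}\le4\|r\|_1^2\le4\mu^2 .
\end{equation}
Write $d(I,J)-a_I-a_J=Y+Z$, where
\[
Y=d(I,J)-r_I-r_J+y_I+y_J,\qquad Z=z_I+z_J .
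\]
Then $(\E Y^2)^{1/2}\le2(A+1)\mu$ and $\E|Z|\le2B\mu$. Since $\E(Y+Z)=\mu-\frac2n\sum_ia_i$, the error $\hat\mu_\ell-\mu$ is the average of $b$ independent copies of $(Y-\E Y)+(Z-\E Z)$. We bound the first part by its standard deviation and the second by the triangle inequality, and get
\[
\E|\hat\mu_\ell-\mu|\le\frac{2(A+1)\mu}{\sqrt b}+4B\mu .
\]
The error of a block exceeds eight times the right side with probability at most $1/8$. If the error of the median exceeds that level, then so do the errors of at least $g/2$ blocks. By independence this has probability at most $2^g8^{-g/2}=2^{-g/2}$. \qed

\subsection*{Proof of Proposition~\ref{prop:offsets} (Quality of the offsets)}

For $S\subseteq\Agents$, let $\partial S$ be the set of all $i\in\Agents$ such that at least $k/2$ entries of $\Gamma(i)$ lie in $S$. This set is increasing in $S$ and may intersect $S$.

\begin{lemma}\label{lem:sampler}
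For the expander lists, $|S|\le n/4$ implies $|\partial S|\le64|S|/k$.
\end{lemma}
\begin{proof}
Let $\beta=|S|/n$ and $x=\mathbf 1_S-\beta\mathbf 1$, so that $\sum_ix_i=0$ and $\|x\|_2^2\le\beta$. On $\partial S$ we have $Px\ge\frac12-\beta\ge\frac14$. By \eqref{eq:ramanujan}, $|\partial S|/(16n)\le\|Px\|_2^2\le4\beta/k$.
\end{proof}

Put $\eta_i=|a_i-r_i|$. Under either median rule, $\eta_i>t$ forces $|d(i,j)-r_i|>t$ for at least $k/2$ entries $j$ of $\Gamma(i)$. By \eqref{eq:triangle} these entries lie in $S_t$. Hence
\begin{equation}\label{eq:level}
\{i:\eta_i>t\}\subseteq\partial S_t .
\end{equation}

\emph{(a) Random medians.} The $\eta_i$ are independent. For $s\ge1$, a uniform agent lies in $S_{4s\mu}$ with probability at most $1/(4s)$. So \eqref{eq:level} gives
\[
\Prob(\eta_i>4s\mu)\le2^k(4s)^{-k/2}=s^{-k/2}.
\]
Let $\eta_{(1)}\ge\dots\ge\eta_{(n)}$ be the errors in decreasing order, and let $s_j=(en/j)^{1/3}$. A union bound over the sets of $j$ agents gives
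\[
\Prob(\eta_{(j)}>4s_j\mu)\le\binom njs_j^{-jk/2}\le\Bigl(\frac{en}j\Bigr)^{j(1-k/6)}\le n^{1-k/6}.
\]
The last step uses that $(en/j)^j$ is increasing for $1\le j\le n$. Thus, with probability at least $1-n^{2-k/6}$, we have $\eta_{(j)}\le4s_j\mu$ for all $j$. In that case
\[
\|\eta\|_2^2\le\frac{16\mu^2}n\sum_{j=1}^n\Bigl(\frac{en}j\Bigr)^{2/3}\le48e^{2/3}\mu^2<100\mu^2 .
\]
Take $y=r-a$ and $z=0$.

\emph{(b) Expander medians.} Let $y$ be $r-a$ with each coordinate clipped to $[-4\mu,4\mu]$, and let $z=r-a-y$. Then $\|y\|_2\le4\mu$ and $|z_i|=\max\{\eta_i-4\mu,0\}$. For $t\ge4\mu$ we have $|S_t|\le n/4$. By \eqref{eq:level} and Lemma~\ref{lem:sampler},
\[
\|z\|_1=\frac1n\int_{4\mu}^\infty|\{i:\eta_i>t\}|\,dt
\le\frac{64}{kn}\int_0^\infty|S_t|\,dt=\frac{64}k\|r\|_1\le\frac{64}k\mu .
\]

\emph{(c) Core pivots.} Here $k=256$, so $|\partial S|\le|S|/4$ whenever $|S|\le n/4$.

\emph{Step 1: a $16\mu$-core exists.} Start with $U=S_{8\mu}$, which has size $s\le n/8$. While $\partial U\setminus U$ is non-empty, add one of its elements to $U$. If $s=0$, nothing is added. If $s>0$, suppose that $s$ elements are added. At that moment $|U|=2s\le n/4$ and all the added elements lie in $\partial U$. Then $s\le|\partial U|\le s/2$, a contradiction.

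So the process stops with $|U|\le n/4$ and $\partial U\subseteq U$. For $i\notin U$, more than $k/2$ entries $j$ of $\Gamma(i)$ lie outside $U$, and each of them has $d(i,j)\le r_i+r_j\le16\mu$. Hence $\Agents\setminus U$ is a $16\mu$-core.

\emph{Step 2: radii in the chosen core have geometric tails.} By Step 1, the core $T$ chosen by the rule has $\tau\le16\mu$. For integers $h\ge0$ let
\[
T_h=\{i\in T:r_i>(4+16h)\mu\}.
\]
Then $|T_0|\le n/4$. If $i\in T_{h+1}$, at least $k/2$ entries $j$ of $\Gamma(i)$ lie in $T$ and satisfy $r_j\ge r_i-\tau>(4+16h)\mu$. So $T_{h+1}\subseteq\partial T_h$, and by induction $|T_h|\le4^{-h-1}n$. Put $T_{-1}=T$ and sum over the sets $T_{h-1}\setminus T_h$:
\[
\sum_{j\in T}r_j^2\le n\mu^2\sum_{h\ge0}4^{-h}(4+16h)^2=\frac{7232}{27}\,n\mu^2<268\,n\mu^2 .
\]

\emph{Step 3: the offsets.} By \eqref{eq:triangle}, $\eta_i\le r_{p(i)}$. Each pivot is used at most twice, so $\|\eta\|_2^2\le536\mu^2<(24\mu)^2$. \qed

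\subsection*{Proof of Theorem~\ref{thm:conc} (Relative concentration)}

Let $\lambda=\log(2/\delta)$ and $g=\lceil2\log_2(2/\delta)\rceil$. Then $g\le5\lambda$ and $2^{-g/2}\le\delta/2$. For two rounds use core pivots. For one round use random medians with $k=12+\lceil6\lambda/\log n\rceil$; the lists and the blocks can all be drawn in advance. By Proposition~\ref{prop:offsets}, in both cases the offsets are $(24,0)$-good with probability at least $1-\delta/2$.

If $C$ is large enough, the offsets cost at most $m/2$, and $b=\lfloor m/(2g)\rfloor$ satisfies $b\ge m/(20\lambda)$. The total cost is then at most $m$. Condition on the offsets and apply Proposition~\ref{prop:error}. With probability at least $1-\delta$ the error is at most $400\mu/\sqrt b\le400\mu\sqrt{20\lambda/m}$. \qed

\subsection*{Proof of Theorem~\ref{thm:main} (Optimal cost)}

\emph{Upper bounds.} Querying all pairs costs less than $n^2$. For the other bounds take $g=\lceil2\log_2(2/\delta)\rceil$ and $b=\lceil(400/\eps)^2\rceil$, so that the blocks cost $O(L/\eps^2)$. By Propositions~\ref{prop:error} and~\ref{prop:offsets}, each of the following choices has the stated relative error with probability at least $1-\delta$.
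\begin{itemize}
\item Core pivots cost $O(n)$ and give relative error at most $400/\sqrt b\le\eps$.
\item Random medians with $k=12+\lceil6\log(2/\delta)/\log n\rceil$ cost $O(n+nL/\log n)$ and give at most $176/\sqrt b\le\eps$.
\item Expander medians with $k=\lceil4096/\eps\rceil$ cost $O(n/\eps)$ and give at most $80/\sqrt b+2048/k\le\eps$.
\end{itemize}
The first choice proves the upper bound in \eqref{eq:two}. The cheaper of the other two proves the upper bound in \eqref{eq:one}.

\medskip
\emph{Lower bounds.} Consider an $(\eps,\delta)$-accurate estimator of cost $m$. Since $\delta\le1/16$, we have $\log(1/(4\delta))\ge L/2$. Steps 1 and 2 allow any number of rounds.

\emph{Step 1: $m\ge n/4$.} Suppose that $m<n/4$. On the zero table the estimator outputs $0$ with probability at least $1-\delta$, and its queries involve fewer than $n/2$ agents. Let $v$ be an independent uniform agent. With probability at least $(1-\delta)/2$, the run outputs $0$ and no query involves $v$. The same random bits then produce the output $0$ on the table with outlier $v$, and this output is wrong. So for some $v$ the failure probability is at least $(1-\delta)/2>\delta$, a contradiction.

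\emph{Step 2: $m=\Omega(\min\{n^2,L/\eps^2\})$.} By Step 1 we may assume $N\ge100$. We may also assume that $m\le N/8$ and that the estimator always queries exactly $m$ distinct pairs. Put $K=\lceil N/2\rceil$ and $u=\lfloor4\eps N\rfloor+1\le N/20$.

For $\theta\in\{0,1\}$, give distance $2$ to a uniformly random set of $K+\theta u$ pairs, and distance $1$ to all other pairs. This is a metric with mean $\mu_\theta=1+(K+\theta u)/N$. We have $\mu_1-\mu_0>4\eps\ge\eps(\mu_0+\mu_1)$, so no output is correct for both values of $\theta$. The estimator therefore identifies $\theta$ with error probability at most $\delta$ in each case.

Let $Q_\theta$ be the joint law of the random bits and the answers. After $t<m$ answers of which $s$ equal $2$, the next answer equals $2$ with probability
\[
p_\theta=\frac{K+\theta u-s}{N-t}\in\Bigl[\frac14,\frac34\Bigr].
\]
The relative entropy of the two resulting Bernoulli laws is at most
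\[
\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{16}3\Bigl(\frac{8u}{7N}\Bigr)^2\le\frac{7u^2}{N^2}.
\]
By the chain rule, $\mathrm{KL}(Q_0\|Q_1)\le7mu^2/N^2$. The inequality of \citet{bretagnolle1979} states that $Q_0(H)+Q_1(H^c)\ge\frac12\exp(-\mathrm{KL}(Q_0\|Q_1))$ for every event $H$. Hence $4\delta\ge\exp(-7mu^2/N^2)$, and so $m\ge LN^2/(14u^2)$. The claim follows because $N/u\ge\min\{1/(8\eps),N/2\}$.

\emph{Step 3: one round.} Suppose now that the estimator draws its query graph $G$ in advance. Let $k=\lfloor4m/n\rfloor$, which is at least $1$ by Step 1. We show that
\begin{equation}\label{eq:k}
k\ge\min\Bigl\{n-2,\ \frac1{3\eps},\ \frac L{2\log n}\Bigr\}.
\end{equation}
We may assume $k\le\min\{n-2,1/(3\eps)\}$. Independently of the estimator, choose a uniform agent $v$ and a uniform $k$-element set $S\subseteq\Agents\setminus\{v\}$. On the real line, put the agents of $S$ at $1$ and the agents outside $S\cup\{v\}$ at $0$. Let $\D_0$ and $\D_2$ be the tables in which $v$ is at $0$ and at $2$, respectively. Their sums over all pairs are $k(n-k)$ and $k(n-k)+2(n-k-1)$. Since $n-k\ge2$,
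\[
\frac{\SND(\D_2)}{\SND(\D_0)}\ge1+\frac1k\ge1+3\eps>\frac{1+\eps}{1-\eps}.
\]
So no output is correct for both tables.

The two tables differ only on the pairs $\{v,j\}$ with $j\notin S$. At least half of the agents have degree at most $k$ in $G$. Given $G$ and such an agent $v$, the set $S$ contains all neighbors of $v$ with probability at least $\binom{n-1}k^{-1}\ge n^{-k}$. In that event, with the same random bits, the estimator returns the same output on both tables and fails on at least one. Averaging over $v$, $S$ and the random bits gives $2\delta\ge\frac12n^{-k}$. Thus $k\log n\ge L/2$, which proves \eqref{eq:k}.

Since $m\ge nk/4$, Step 3 gives $m=\Omega(\min\{n^2,n/\eps,nL/\log n\})$. The larger of the bounds in Steps 1 and 2 has the order stated in \eqref{eq:two}. The largest of all three has the order stated in \eqref{eq:one}. \qed

\subsection*{Proof of Theorem~\ref{thm:regular} (Regular graphs)}

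Call an array $W\in\R^{\Pairs}$ \emph{centered} if $\sum_{j\ne i}W_{ij}=0$ for every $i$. A centered array is orthogonal to every array of the form $(c_i+c_j)$. In \eqref{eq:R} we have $\sum_it_i=0$, so $\sum_{j\ne i}(t_i+t_j)=(n-2)t_i$ and $R$ is centered. The three terms of $d(i,j)=\mu+\frac{t_i+t_j}{n-2}+R_{ij}$ are mutually orthogonal, and therefore
\begin{equation}\label{eq:pythagoras}
\sum_{\{i,j\}\in\Pairs}d(i,j)^2=N\mu^2+\frac1{n-2}\sum_it_i^2+\sum_eR_e^2 .
\end{equation}
This decomposition is valid for any real array on $\Pairs$.

\begin{lemma}\label{lem:perm}
If $W$ is centered and $\pi$ is a uniform permutation of $\Agents$, then $\sum_eW_eR_{\pi(e)}$ has mean $0$ and variance $\frac{n-1}{n-3}\sigma^2\sum_eW_e^2$.
\end{lemma}
\begin{proof}
Let $I,J,K,H$ be uniform distinct agents. Then $\E R_{IJ}=0$ and $\E R_{IJ}^2=\sigma^2$. Since $R$ is centered,
\[
\E[R_{IK}\mid I,J]=-\frac{R_{IJ}}{n-2},\qquad
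\E[R_{KH}\mid I,J,K]=-\frac{R_{KI}+R_{KJ}}{n-3}.
\]
So $\E R_{IJ}R_{IK}=-\sigma^2/(n-2)$ and $\E R_{IJ}R_{KH}=2\sigma^2/((n-2)(n-3))$. Since $W$ is centered, its sum over the pairs sharing exactly one agent with $e$ is $-2W_e$, and its sum over the pairs disjoint from $e$ is $W_e$. The variance is therefore
\[
\sigma^2\Bigl(1+\frac2{n-2}+\frac2{(n-2)(n-3)}\Bigr)\sum_eW_e^2=\frac{n-1}{n-3}\,\sigma^2\sum_eW_e^2 .\qedhere
\]
\end{proof}

Applying an independent uniform permutation $\pi$ does not change the law of $G$. It thus suffices to treat $G=\pi(G_0)$ for a fixed regular graph $G_0$ with edge set $E_0$. By regularity the array $W=\frac1m\mathbf 1_{E_0}-\frac1N\mathbf 1$ is centered, and $\sum_eW_e^2=\frac1m-\frac1N$. By orthogonality,
\[
\SNDG(\D)-\mu=\sum_{\{i,j\}\in\Pairs}W_{ij}\,d(\pi(i),\pi(j))=\sum_eW_eR_{\pi(e)}.
\]
Lemma~\ref{lem:perm} now gives the mean and the variance.

To bound $\sigma^2$, let $s_i=\sum_jd(i,j)=t_i+(n-1)\mu$. Summing $d(i,j)\le d(i,h)+d(h,j)$ over all $h$ gives $n\,d(i,j)\le s_i+s_j$. Multiply by $d(i,j)/n$ and sum over all pairs:
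\[
\sum_{\{i,j\}\in\Pairs}d(i,j)^2\le\frac1n\sum_is_i^2=(n-1)^2\mu^2+\frac1n\sum_it_i^2 .
\]
Comparing with \eqref{eq:pythagoras} gives $N\sigma^2\le((n-1)^2-N)\mu^2$, that is,
\begin{equation}\label{eq:lyons}
\sigma^2\le\frac{n-2}n\,\mu^2 .
\end{equation}
This proves the first inequality of the theorem. For a balanced table all $t_i$ vanish, and $n\,d(i,j)=s_i+s_j$ whenever $d(i,j)\neq0$, so equality holds. Finally, $m\ge n/2$ and $n\ge4$ give $\gamma_n(1-m/N)\le(n-2)^2/(n(n-3))\le1$. \qed

\subsection*{Proof of Proposition~\ref{prop:plain} (Limits of plain averages)}

Normalize the weights to have sum $1$, extend them by zero to $\Pairs$, and let $\nu_i=\sum_{j\ne i}w_{ij}$.

\emph{(a)} Put $\theta_i=\nu_i-2/n$. As in \eqref{eq:R}, $w_{ij}=\frac1N+\frac{\theta_i+\theta_j}{n-2}+W_{ij}$ with $W$ centered. By the Cauchy--Schwarz inequality and \eqref{eq:pythagoras},
\begin{equation}\label{eq:weights}
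\frac1m\le\sum_ew_e^2=\frac1N+\frac1{n-2}\sum_i\theta_i^2+\sum_eW_e^2 .
\end{equation}
Let $V$ be the largest value of $\E(\SNDG(\D)/\mu-1)^2$ over all outlier tables and balanced tables.

With outlier $i$ we have $\SNDG(\D)=\nu_i$ and $\mu=2/n$. Averaging over $i$ gives $V\ge\frac n4\E\sum_i\theta_i^2$. For a balanced table $d=\mu+R$, so the error is $\sum_eW_eR_e$. Averaging over relabelings, by Lemma~\ref{lem:perm} and the equality case of \eqref{eq:lyons}, gives $V\ge\gamma_n\E\sum_eW_e^2$. Taking expectations in \eqref{eq:weights}, we obtain
\[
\frac1m-\frac1N\le V\Bigl(\frac4{n(n-2)}+\frac1{\gamma_n}\Bigr).
\]

\emph{(b)} For each pair $\{i,j\}$ consider two tables on the line. In both, $i$ is at $1$ and all agents other than $i,j$ are at $0$. Agent $j$ is at $1$ in the first table and at $-1$ in the second. From the first to the second, $\SNDG$ increases by $2w_{ij}$, and $\SND$ increases from $4/n-2/N$ to $4/n$.

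There are $2N<n^2$ such tables. By a union bound, some realization of $G$ has relative error at most $\eps$ on all of them. It satisfies $2w_{ij}\le2/N+8\eps/n$ for every pair. Summing over its edges gives $1\le m(1/N+4\eps/n)$, which implies the claim. \qed

\subsection*{Proof of Theorem~\ref{thm:fixed} (Optimal fixed-$G$ distortion)}

\emph{Upper bound.} Identify $\Agents$ with the residues modulo $n$. We use the generalized de Bruijn graph \citep{imase1981}, which joins $x$ to $qx+c$ for $0\le c<q$. Delete its loops and weight each edge by its multiplicity. The resulting graph $G$ has at most $qn$ edges, and
\[
\Phi=\frac1{qn}\sum_{x=0}^{n-1}\sum_{c=0}^{q-1}d(x,qx+c)
\]
is a constant multiple of $\SNDG(\D)$.

Let $X_0$ be uniform and let $X_{s+1}=qX_s+c_s$, with independent uniform digits $c_s\in\{0,\dots,q-1\}$. The integers $qx+c$ run once through $0,\dots,qn-1$. So each $X_s$ is uniform and $\E\,d(X_s,X_{s+1})=\Phi$. Two independent uniform agents have mean distance $\mu'=\frac{n-1}n\mu$. The triangle inequality through an independent uniform agent gives $\Phi\le2\mu'$.

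Let $t=\lceil\log_qn\rceil+1$, so that $q^t\ge qn$. We have $X_t=q^tX_0+U$, where $U$ is uniform on $\{0,\dots,q^t-1\}$ and independent of $X_0$. Given $X_0$, each value of $X_t$ therefore has probability at least $1/n-q^{-t}\ge(1-1/q)/n$. Hence
\[
(1-1/q)\,\mu'\le\E\,d(X_0,X_t)\le t\,\Phi .
\]
So $F=\frac n{n-1}\cdot\frac{qt}{q-1}\,\Phi$ satisfies $\mu\le F\le\frac{2qt}{q-1}\mu$.

\medskip
\emph{Lower bound.} Let $(G,F)$ have finite distortion $\alpha$, with $|E|\le qn$. The graph is connected. Otherwise the zero table would agree on $E$ with the table that puts one component at $1$ and all other agents at $0$. Define
\[
h=\log(2q),\qquad u_i=\log\Bigl(1+\frac{\deg(i)}q\Bigr),\qquad \ell_{ij}=h+u_i+u_j\quad(\{i,j\}\in E).
\]
The average degree is at most $2q$, so $\frac1n\sum_iu_i\le\log3$ by concavity. We build two tables that both equal $\ell$ on $E$.

Let $\D^+$ be the shortest-path metric of $(G,\ell)$. Every path between distinct agents $i$ and $j$ has length at least $h+u_i+u_j$, so $d^+=\ell$ on $E$. For each $i$,
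\[
\sum_{j:\{i,j\}\in E}e^{-\ell_{ij}}\le\frac{\deg(i)}{2(q+\deg(i))}\le\frac12 .
\]
The sum of $e^{-\text{length}}$ over all walks of $s$ steps from $i$ is thus at most $2^{-s}$. Summing over $s\ge1$ gives $\sum_{j\ne i}e^{-d^+(i,j)}\le1$. By Jensen's inequality, the mean of $d^+(i,j)$ over $j\ne i$ is at least $\log(n-1)$. Hence $\SND(\D^+)\ge\log(n-1)$.

For $i\ne j$, let $d^-(i,j)=u_i+u_j+h$ if $\{i,j\}\in E$, and $d^-(i,j)=u_i+u_j+h/2$ otherwise. This is a metric, because it is the sum of the pseudometric $(u_i+u_j)\mathbf 1_{i\ne j}$ and a metric whose non-zero values lie in $\{h/2,h\}$. Its mean satisfies
\[
\SND(\D^-)\le2\log3+\frac h2\Bigl(1+\frac{2q}{n-1}\Bigr).
\]
The function $F$ takes the same value on both tables. Therefore $\SND(\D^+)\le F\le\alpha\,\SND(\D^-)$, which gives the stated bound. \qed

\end{document}
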